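\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathsf{R}}


\begin{document}

\title{Enlarged Block Filtering of Asynchronous Random Fields in Equilibrium: Exponentially Small Finite-Horizon Bias\\ on Every Bounded-Degree Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local particle filters escape the curse of dimensionality by ignoring distant observations, and pay for this with a bias. Bertoli and Bishop proposed to update each block on an enlarged copy of itself, aiming at a bias that is exponentially small in the enlargement radius at every site. We show that this bound fails for their algorithm. We then prove a bound of the same form, with no restriction on the strength of the interactions, for a filter that retains its enlarged blocks over the whole time horizon. The field lives on an arbitrary graph of bounded degree. Its sites update at known times, given by thinned Poisson clocks with an arbitrarily small positive dead time between neighbouring updates. Each update preserves a common probability measure, and the initial state is drawn from this measure and known. On any finite horizon, the mean-square bias at every site decays exponentially in the radius. The constants depend only on the degree, the dead time and the horizon, and not on the state spaces, the dynamics or the sensors. For likelihoods bounded above and below, this gives a particle filter whose error is dimension-free at every site. A time-uniform bias bound follows whenever the local filters forget their initial condition uniformly in the radius. The main bound is false for synchronous updates, and its dependence on the horizon cannot be removed in general.
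\end{abstract}

\section{Introduction}

The filter of a hidden Markov model is the conditional law of the current state given the observations so far. Particle filters approximate it by weighted samples, but the standard algorithm needs a number of samples exponential in the dimension of the state \cite{bickel}. When the state is a random field, the usual remedy is localisation: each site is estimated from nearby observations only. This is justified if distant observations carry little further information about the site, a property called conditional decay of correlations.

Local dynamics do not by themselves give this property. The signal propagates at finite speed, but conditioning acts on the whole field at once, and the conditional law can have phase transitions that the signal does not have \cite{rvhphase}. The error bounds for local filters in \cite{rvh,rvhcomp,ning,rimella} therefore rest on weak-dependence conditions. A recent bound for localised ensemble Kalman filters \cite{cheng} likewise assumes weak coupling between blocks.

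Outside this regime the results we know of use entropy. Rebeschini and van Handel \cite{rvhphase} obtain filter stability results for translation-invariant lattice models with informative observations. For static problems on amenable graphs, El Alaoui and Montanari \cite{eam} prove that local estimates are asymptotically optimal on average over the sites, for almost every amount of exact side information. They also show that this fails on random regular graphs. These results give no rate at an individual site of an inhomogeneous model, and no positive result on expanding graphs.

\subsection{Background: The Motivating Paper}

The blocked particle filter of \cite{rvh} partitions the graph and corrects each block separately. Its bias bound is small deep inside a block and is not small at the boundary. Changing the partition over time spreads this error more evenly \cite{bbadapt}. On some graphs, however, no partition helps. If a $k$-regular graph has girth larger than the block size, then each block spans a forest, and a fraction at least $1-2/k$ of the edges is cut.

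Bertoli and Bishop \cite{bb} proposed overlap instead. Each block is enlarged by a radius $b$, corrected with all the observations in the enlarged block, and then restricted to its original size. Taking single sites as blocks, they state a bias bound of order $e^{-\beta b}$ at every site under weak interactions. The proof is omitted there, and Proposition~\ref{prop:bb} below shows that the statement is incorrect. Their question remains the natural one: when does enlargement make the bias exponentially small at every site?

\subsection{Contribution}

We show that on a finite horizon this happens \emph{at every interaction strength and on every graph of bounded degree}, provided that the sites update asynchronously and the field starts from a known state drawn from equilibrium. The asynchronous schedule is a thinned Poisson process with a dead time $\delta>0$ between neighbouring updates. We assume no mixing, positivity, observability, translation invariance or amenability. The field may be a low-temperature spin glass or a deterministic coupled map lattice, and the sensors may be noiseless or absent. The constants do not depend on the model.

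The source of locality is a symmetry. Moving all distant clocks earlier improves the observer's information and yet leaves the law of the schedule unchanged. We turn this into a geometric bound on the influence of distant sites. Synchronous updates have no such continuous symmetry, and for them the conclusion is false (Proposition~\ref{prop:sharp}).

The result does not contain that of \cite{rvh}, which is uniform in time and in the observation sequence. Our error is a mean square over the data, and our constants deteriorate very quickly with the horizon. Corollary~\ref{cor:time} gives uniformity in time under a forgetting hypothesis.

Several ideas come from elsewhere. Translating a configuration in order to rule out a bad one underlies the sliding method \cite{bn} and proofs of threshold saturation for spatially coupled codes \cite{kru,yedla}. Comparing two kinds of local influence by a bounded modification is the method of Aizenman and Grimmett \cite{ag}. Words modulo commutation are heaps of pieces \cite{viennot}.

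\section{Problem Setup and the Blocked Filter}

We keep the spatial setting of \cite{rvh,bb}. Let $G=(V,E)$ be a finite graph with distance $d$. Write $B(J,k)$ for the set of sites within distance $k$ of $J\subseteq V$, and put $N(v):=B(v,1)$. We assume $|N(v)|\le\Delta$, so that $|B(v,k)|\le\Delta^k$. A longer interaction range is covered by replacing $G$ with one of its powers.

The state space is a product $\mathbb X=\prod_v\mathbb X^v$ of Polish spaces. Each site has a transition kernel $p^v(x,dz^v)$ and an observation kernel $g^v(x,dy)$, both depending on $x$ only through $x^{N(v)}$. An \emph{update} at $v$ replaces $x^v$ by a sample from $p^v(x,\cdot)$. It then emits an observation drawn from $g^v$, evaluated at the new state.

\begin{assumption}[Equilibrium]\label{ass}
There is a probability measure $\mu$ on $\mathbb X$ that is preserved by the update at $v$, for every $v\in V$. The initial state $X_0$ has law $\mu$.
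\end{assumption}

Three families of examples are the following.
\begin{itemize}
\item Heat-bath or Metropolis updates for any nearest-neighbour Gibbs measure, at any temperature.
\item Updates $x^v\mapsto x^v+F^v(x^{N(v)\setminus\{v\}})+\text{noise}$ on a compact abelian group, with arbitrary measurable $F^v$ and with $\mu$ the Haar measure. The noise is independent of the state and may be zero.
\item Independent stationary chains at the sites, coupled only through the sensors.
\end{itemize}

\subsection{The Asynchronous Schedule}

Fix a dead time $0<\delta\le1$. Each site carries an independent Poisson process of \emph{rings} on $\mathbb R$ with rate $2$, and each ring carries an independent fair coin. A ring at $(v,t)$ is \emph{clear} if there is no other ring in $N(v)\times(t-\delta,t+\delta)$. Site $v$ is updated at time $t>0$ if it has a clear ring there whose coin shows heads. We write $\omega$ for the rings and their coins, and take $\omega$ independent of $X_0$.

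This is the collision rule of pure ALOHA \cite{aloha}: an attempt occupies the interval $(t-\delta,t]$ and fails if it overlaps a nearby attempt. As $\delta\to0$ the schedule tends to independent Poisson clocks of rate one. The update times are known to the observer, as they are when observations are time-stamped.

Fix a horizon $T>0$ and put
$$
m:=\lceil T/\delta\rceil .
$$
Clear rings at equal or adjacent sites are at least $\delta$ apart. In particular each site has at most $m$ clear rings in $(0,T]$. The filter is
$$
\pi_T:=\mathbf P[X_T\in\cdot\mid\omega,\,X_0,\,\text{all observations made in }(0,T]].
$$

\begin{definition}
For random probability measures $\nu,\nu'$ and $K\subseteq V$, let
$$
\tn{\nu-\nu'}_K:=\sup_{\varphi}\E\big[|\nu(\varphi)-\nu'(\varphi)|^2\big]^{1/2},
$$
where $\varphi$ ranges over measurable functions of $x^K$ with $|\varphi|\le1$. The expectation is over the initial state, the schedule, the observations and any sampling.
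\end{definition}

\subsection{Restricting After Every Step}

In \cite{rvh,bb} all sites update together at integer times. The ideal filter of \cite{bb} predicts, corrects on the enlarged blocks, and then takes the product of its marginals on the original blocks. This last operation is the projection of Boyen and Koller \cite{bk}. It destroys correlations at every step, however large the enlargement is.

\begin{proposition}\label{prop:bb}
There are models with arbitrarily weak interactions in which the ideal filter of \cite{bb}, with single sites as blocks, has a positive bias at time $3$ that does not depend on $b$. Hence Corollary~1 of \cite{bb} is false.
\end{proposition}

\begin{proof}
Take two adjacent sites with spins $\pm1$ and uniform reference measures. Let the observation densities equal $1$, and let the transition densities be $1+\theta z^v(x^1+x^1x^2)$ with $\theta>0$ small. Start from $(1,-1)$, so that $X_1$ is uniform. Corrections have no effect. The filter of \cite{bb} therefore predicts and takes the product of the marginals, for every $b$, and it stays uniform from time $1$ on. For the true chain, $\E X_2^v=0$ and $\E X^1_2X^2_2=2\theta^2$, so $\E X_3^v=2\theta^3$. The bias is at least $2\theta^3$, while the stated bound tends to zero as $b\to\infty$.
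\end{proof}

\section{Enlarged Blocked Particle Filtering}

We keep the enlargement of \cite{bb} but restrict only when an estimate is reported. Fix a nonempty block $K\subseteq V$ and an integer $b\ge0$, and let $\overline K:=B(K,b)$. Define
$$
\mathcal G^{\rm in}:=\sigma\big(\omega,\,X_0,\,\text{observations made in }\overline K\times(0,T]\big),\qquad
\tilde\pi_T:=\mathbf P[X_T\in\cdot\mid\mathcal G^{\rm in}].
$$
We call $\tilde\pi_T$ the ideal enlarged filter. It is a true conditional law, so no observation is counted twice, even when different enlarged blocks overlap.

Its marginal on $K$ can be computed locally. A \emph{chain} is a sequence of one or more updates at increasing times in $(0,T]$, in which consecutive sites are equal or adjacent. A chain has at most $m$ members. An update can affect $X_T^K$ or an observation in $\overline K$ only if a chain leads from it to an update in $\overline K$. We may therefore freeze all sites outside $\Lambda:=B(K,b+m)$ at their initial values without changing the joint law of these variables.

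Suppose now that the kernels $g^v$ have densities. Let $t_1<\dots<t_k$ be the times of the updates in $\overline K\times(0,T]$, and let $t_0:=0$. Note that $k\le m|\overline K|$. Let $\mathsf P_i$ be the prediction step that applies the updates in $\Lambda\times(t_{i-1},t_i]$ in order. Let $\mathsf C_i$ be the correction by the observation made at time $t_i$. Let $\mathsf S^N$ replace a measure by the empirical measure of $N$ independent samples. The enlarged particle filter is
$$
\hat\pi_T:=\mathsf C_k\mathsf S^N\mathsf P_k\cdots\mathsf C_1\mathsf S^N\mathsf P_1\,\delta_{X_0},
$$
of which only the marginal on $K$ is reported. Without the sampling steps, this marginal equals that of $\tilde\pi_T$. Different blocks run independently.

\section{Main Results and Discussion}

Throughout, the schedule is the asynchronous one of Section~2.1 and Assumption~\ref{ass} is in force.

\begin{theorem}[Main result]\label{thm:main}
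There are constants $0<\alpha,\beta<\infty$, depending only on $\Delta$, $\delta$ and $T$, with the following property. Suppose that each $g^v$ has a density with values in $[\kappa,\kappa^{-1}]$, where $0<\kappa\le1$. Then for every nonempty $K\subseteq V$, every $b\ge0$ and every $N\ge1$,
$$
\tn{\pi_T-\hat\pi_T}_K\le\alpha|K|^{1/2}e^{-\beta b}+\frac{(4\kappa^{-2})^{m|\overline K|}}{\sqrt N}.
$$
\end{theorem}

This follows from the next two theorems by the triangle inequality. The first is the substance of the paper. It needs no condition on the sensors, and it allows the comparison filter to know everything that happens far from $K$. Let $\mathcal G^{\rm out}$ be generated by $\mathcal G^{\rm in}$, all the observations made in $(0,T]$, and the paths $(X^v_t)_{t\le T}$ of all sites with $d(v,K)\ge b$.

\begin{theorem}[Bounding the bias]\label{thm:bias}
There are constants $0<\alpha,\beta<\infty$, depending only on $\Delta$, $\delta$ and $T$, such that for every nonempty $K\subseteq V$, every $b\ge0$ and every $\sigma$-field $\mathcal G$ with $\mathcal G^{\rm in}\subseteq\mathcal G\subseteq\mathcal G^{\rm out}$,
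$$
\tn{\mathbf P[X_T\in\cdot\mid\mathcal G]-\tilde\pi_T}_K\le\alpha|K|^{1/2}e^{-\beta b}.
$$
In particular $\tn{\pi_T-\tilde\pi_T}_K\le\alpha|K|^{1/2}e^{-\beta b}$.
\end{theorem}

\begin{theorem}[Bounding the variance]\label{thm:var}
If each $g^v$ has a density with values in $[\kappa,\kappa^{-1}]$, then
$$
\tn{\tilde\pi_T-\hat\pi_T}_K\le(4\kappa^{-2})^{m|\overline K|}/\sqrt N .
$$
\end{theorem}

The constants are given in \eqref{eq:const} and \eqref{eq:ab}. They are monotone in $T$, so the same bounds hold at all earlier times. For fixed $\Delta$, our value of $1/\beta$ is doubly exponential in $T/\delta$. The theorem establishes the absence of a conditional phase transition on finite horizons. It is not a practical rule for choosing $b$.

\subsection{Spatial Homogeneity}

Taking single sites as blocks gives a bound of the kind sought in \cite{bb}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, run one filter for each block $K=\{v\}$. Then
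$$
\max_{v\in V}\tn{\pi_T-\hat\pi_T}_{\{v\}}\le\alpha e^{-\beta b}+\frac{(4\kappa^{-2})^{m\Delta^b}}{\sqrt N}.
$$
\end{corollary}

For a prescribed accuracy one chooses $b$ and then $N$, both independently of the size and shape of the graph. The total cost is then linear in $|V|$. This applies to lattices of any dimension, to expanders, and to graphs with many short cycles.

\subsection{How to Use the Filter over Long Horizons}

For $t\ge T$, let $\bar\pi_t$ be the conditional law of $X_t$ given $\omega$ and the observations made in $\overline K\times(t-T,t]$. This filter uses a window of bounded size. It starts from the prior $\mu$ and is told no state. The quantity
$$
s(T,b):=\tn{\tilde\pi_T-\bar\pi_T}_K
$$
measures how well the local filter forgets its initial condition in time $T$.

\begin{corollary}[Forgetting implies time-uniform locality]\label{cor:time}
For every $t\ge T$,
$$
\tn{\pi_t-\bar\pi_t}_K\le s(T,b)+\alpha|K|^{1/2}e^{-\beta b},
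$$
with the constants of Theorem~\ref{thm:bias} for the horizon $T$. The same holds if $\pi_t$ is defined without conditioning on $X_0$.
\end{corollary}

Consider a family of models and blocks with common $\Delta$ and $\delta$ and with $|K|$ bounded. Suppose that $\lim_{T\to\infty}\limsup_{b\to\infty}\sup s(T,b)=0$, where the supremum is over the family. Then a single window size achieves any prescribed bias for the whole family and for all $t\ge T$. In \cite{rvh}, stability of the filter is deduced from decay of correlations. Corollary~\ref{cor:time} goes in the opposite direction.

\subsection{Discussion on the Hypotheses}

\begin{proposition}\label{prop:sharp}
For each $b\ge0$ there are finite graphs, and models satisfying Assumption~\ref{ass}, with the following properties.
\begin{enumerate}
\item[(a)] If all sites are updated simultaneously at times $1$ and $2$, then $\tn{\pi_2-\tilde\pi_2}_{\{v\}}\ge1/10$ at some site $v$. Here $\Delta=401$, states and observations are binary, each sensor reads only its own site, and all transition and observation probabilities lie in $[1/4,3/4]$.
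\item[(b)] With the asynchronous schedule and $\Delta=3$, we have $\tn{\pi_T-\tilde\pi_T}_{\{v\}}\to1$ as $T\to\infty$ at some site $v$.
\item[(c)] With the asynchronous schedule and $\Delta=3$, if $X_0$ is withheld from both filters, then the bias at time $T$ at some site is at least a positive constant depending only on $\delta$ and $T$.
\end{enumerate}
\end{proposition}

Thus asynchrony, the dependence on the horizon and the knowledge of $X_0$ cannot simply be dropped. Theorem~\ref{thm:bias} applies to the very kernels used in (a) once they are run asynchronously.

\subsection{Proof Strategy}

We regard the least mean-square error in estimating $\varphi(X_T^K)$ as a function of the sequence of updates. It is monotone at both ends of the sequence. Removing the first update helps the observer, by equilibrium. Appending a last update outside $K$ also helps, because it supplies one more observation.

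Now slide all clocks outside a ball towards the past. Updates leave the time window at its start and enter it at its end, and both events lower the error. The expected error is nevertheless constant. The gain collected from \emph{all} the sites outside the ball must therefore be paid back by collisions on the surface of the ball. The steps are:
\begin{enumerate}
\item bounding the effect of any local change of the schedule by the gains at nearby sites (Lemmas~\ref{lem:sand} and~\ref{lem:local});
\item proving the balance between gains and collisions (Lemma~\ref{lem:balance});
\item deducing that the gain outside a ball is at most a constant times the gain in a shell, so that it decays geometrically (Lemma~\ref{lem:decay});
\item revealing the states on a distant shell gradually, and applying this decay to every intermediate model.
\end{enumerate}
No step bounds a sum over a large sphere by the number of its terms. This is why the growth of the graph plays no role.

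\section{Proofs}

Fix $K$ and a measurable function $\varphi$ of $x^K$ with $|\varphi|\le1$. Put
\begin{equation}\label{eq:const}
\rho:=m+4,\qquad C:=e^{4\Delta}2^{m\Delta^\rho},\qquad L:=8\Delta(T+2),\qquad M:=LC\Delta^\rho,\qquad\gamma:=\frac{\log(1+1/M)}{2\rho+1}.
\end{equation}

\subsection{The Risk of a Word}

A \emph{move at $v$} is any pair of kernels $(p^v,g^v)$ as in Section~2 whose update preserves $\mu$. A \emph{word} is a finite sequence of moves, called its \emph{letters}. Given a word $W$, draw an initial state from $\mu$, apply the letters in order, and let $X_{\rm end}$ be the final state. Define the risk
$$
\R(W):=\E\,\mathrm{Var}\big(\varphi(X_{\rm end})\mid\text{the initial state and all emitted observations}\big)\in[0,1].
$$

\begin{lemma}\label{lem:word}
\begin{enumerate}
\item[(i)] Exchanging two consecutive letters whose sites are at distance at least $2$ does not change $\R$.
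\item[(ii)] $\R(aW)\ge\R(W)$ for every move $a$.
\item[(iii)] $\R(Wa)\le\R(W)$ for every move $a$ at a site outside $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Neither move reads or writes the coordinate that the other writes.

(ii) Tell the observer the state after the move $a$. This cannot increase the risk. That state has law $\mu$, and by the Markov property it makes the initial state and the first observation redundant. The resulting risk is $\R(W)$.

(iii) The move does not change $x^K$, and it adds an observation.
\end{proof}

Until the end of Section~5.3, fix an arbitrary move $a_v$ at each site $v$. Let $W=W(\omega)$ be the word listing the moves $a_v$ of the updates in $(0,T]$ in time order. Chains are defined in any word, using positions in place of times.

\subsection{Local Changes}

Let $u$ be a site with $d(u,K)>\rho$. Let $W_u^-$ be obtained from $W$ by deleting every letter from which a chain leads to a letter in $B(u,3)$. Let $W_u^+$ be obtained by deleting every letter to which a chain leads from a letter in $B(u,3)$. In both cases the letters in $B(u,3)$ are deleted, and all deleted letters lie in $B(u,m+2)$. Define the oscillation
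$$
O_u(\omega):=\R(W_u^+)-\R(W_u^-).
$$

\begin{lemma}\label{lem:sand}
Let $W'$ be any word that agrees with $W$ after the letters with sites in $B(u,2)$ are erased from both. Then
$$
\R(W_u^-)\le\R(W')\le\R(W_u^+).
$$
\end{lemma}

\begin{proof}
Apply the first deletion rule to $W'$. A chain that starts outside $B(u,3)$, stopped at its first letter in $B(u,3)$, has no letter in $B(u,2)$. So the same letters outside $B(u,3)$ are deleted from $W'$ as from $W$, and the remaining word is $W_u^-$.

If a retained letter precedes a deleted one, then their sites are at distance at least $2$, since otherwise the retained letter would have been deleted too. By Lemma~\ref{lem:word}(i) the deleted letters can be moved to the front of $W'$. Lemma~\ref{lem:word}(ii) then gives $\R(W')\ge\R(W_u^-)$.

In the same way, the second rule applied to $W'$ leaves $W_u^+$, and the deleted letters can be moved to the end. They lie in $B(u,m+2)$, which does not meet $K$. Lemma~\ref{lem:word}(iii) gives $\R(W')\le\R(W_u^+)$.
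\end{proof}

For $w\notin K$ and a word $U$, put
$$
h^-_w(U):=\R(a_wU)-\R(U)\ge0,\qquad h^+_w(U):=\R(U)-\R(Ua_w)\ge0 .
$$
Let $Q_w^-:=N(w)\times(-\delta,\delta)$ and $Q^+_w:=N(w)\times(T-\delta,T+\delta)$. The \emph{gain} at $w$ is
$$
c_w:=c_w^-+c_w^+,\qquad c_w^\pm:=\E\big[h_w^\pm(W(\omega))\,\mathbf 1\{\omega\text{ has no ring in }Q_w^\pm\}\big].
$$

\begin{lemma}\label{lem:local}
If $d(u,K)>\rho$, then $\E O_u\le C\sum_{w\in B(u,\rho)}c_w$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_k$ be the updates deleted to form $W_u^-$, in increasing order of time. Let $w_j$ be the site of $z_j$, and let $W_j$ be $W$ with $z_1,\dots,z_j$ deleted. Every update in $N(w_j)$ that precedes $z_j$ is among $z_1,\dots,z_{j-1}$. So $z_j$ can be moved to the front of $W_{j-1}$, and
\begin{equation}\label{eq:tele}
\R(W)-\R(W_u^-)=\sum_{j=1}^k h^-_{w_j}(W_j).
\end{equation}

Fix $w\in B(u,m+2)$. Let $\omega^w$ be $\omega$ with the rings in $Q_w^-$ erased. Let $\mathcal C$ be the set of clear rings of $\omega^w$ in $B(u,\rho)\times(0,T]$. It does not depend on the coins, and $|\mathcal C|\le m\Delta^\rho$.

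We claim that if $w_j=w$, then the updates of $W_j$ are exactly the updates produced by $\omega^w$ after a suitable resetting of the coins in $\mathcal C$. Every update of $W_j$ in $N(w)$ comes at least $\delta$ after $z_j$, hence after time $\delta$. Thus no update of $W_j$ lies in $Q^-_w$. Erasing rings leaves the other clear rings clear, so every update of $W_j$ is an update of $\omega^w$. Any further update of $\omega^w$ in $(0,T]$ is either one of $z_1,\dots,z_j$ or a ring made clear by the erasure. A ring of the second kind lies in $B(w,2)$. So all further updates belong to $\mathcal C$, and turning their coins to tails proves the claim.

Distinct indices $j$ give distinct settings of the coins. Since $h_w^-\ge0$, the sum of the terms of \eqref{eq:tele} with $w_j=w$ is at most the sum of $h^-_w$ over all $2^{|\mathcal C|}$ settings. The coins are fair and independent of the ring times, so
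$$
\sum_{j:\,w_j=w}h^-_w(W_j)\le2^{m\Delta^\rho}\,\E\big[h_w^-(W(\omega^w))\,\big|\,\text{ring times of }\omega^w,\text{ its coins outside }\mathcal C\big].
$$
The law of $\omega^w$ is that of $\omega$ conditioned on having no ring in $Q^-_w$, an event of probability at least $e^{-4\Delta\delta}\ge e^{-4\Delta}$. The right side therefore has expectation at most $Cc_w^-$. Summing over $w$ gives
$$
\E[\R(W)-\R(W_u^-)]\le C\sum_{w\in B(u,\rho)}c_w^- .
$$

For the other half, delete the updates that form $W_u^+$ in decreasing order of time. Each can be moved to the end of the current word, so $\R(W_u^+)-\R(W)$ is a sum of terms $h^+_{w_j}(W_j)$. The rule defining clear rings is symmetric under time reversal. The same argument with $Q_w^+$ therefore gives $\E[\R(W_u^+)-\R(W)]\le C\sum_{w\in B(u,\rho)}c_w^+$.
\end{proof}

\subsection{Sliding the Distant Clocks}

For $j\ge0$ let
$$
\Phi(j):=\sum_{w:\,d(w,K)>j}c_w .
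$$

\begin{lemma}\label{lem:balance}
We have $\Phi(0)\le L|K|$. For $j>\rho$,
$$
\Phi(j)\le L\sum_{u:\,d(u,K)=j}\E O_u .
$$
\end{lemma}

\begin{proof}
Let $j\ge0$ and $S:=B(K,j)$. For $0\le s\le1$, obtain $\omega_s$ from $\omega$ by moving every ring at a site outside $S$ from its time $t$ to $t-s$. The clocks are independent and stationary, so $\omega_s$ has the same law as $\omega$. Thus $F(s):=\R(W(\omega_s))$ satisfies $\E F(1)=\E F(0)$.

The function $F$ is piecewise constant, and the number of its jumps is integrable. Two updates at equal or adjacent sites are at least $\delta$ apart, so they cannot pass each other while both remain updates. Other exchanges of order do not change $F$, by Lemma~\ref{lem:word}(i). Hence $F$ can jump only in the three ways below, and almost surely no two such events occur at the same $s$.

We compute the expected sum of the jumps of each kind by the Mecke formula \cite[Chapter~4]{lp}. For a Poisson process with intensity measure $\lambda$ and $H\ge0$, it states that
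$$
\E\sum_{z\in\omega}H(z,\omega\setminus z)=\int\E H(z,\omega)\,\lambda(dz),
$$
and likewise for sums over pairs of distinct points, with $\lambda\otimes\lambda$ in place of $\lambda$.

\emph{A heads ring at a site $w\notin S$ passes time $0$.} Let $\omega'$ consist of the other rings, in their positions at that moment. If $\omega'$ has a ring in $Q_w^-$, then the passing ring is not clear and $F$ does not jump. Otherwise the passing ring is clear and blocks no other ring, and the word changes from $a_wW(\omega')$ to $W(\omega')$. Heads rings have rate one, so the expected sum of these jumps over $0\le s\le1$ is $-c_w^-$.

\emph{A heads ring at a site $w\notin S$ passes time $T$.} If $\omega'$ has no ring in $Q_w^+$, the word changes from $W(\omega')$ to $W(\omega')a_w$. Otherwise it does not change. The expected sum of these jumps is $-c_w^+$.

\emph{Two rings at adjacent sites $u\in S$ and $v\notin S$ reach time distance exactly $\delta$.} Here $d(u,K)=j$. Only these two rings can change status. So a jump requires the ring at $u$ to have its time $t$ in $[-1,T+1]$, and the ring at $v$ then has original time $t+s\pm\delta$. For a given edge $uv$, such pairs have total intensity $2\cdot2\cdot2\,(T+2)\,ds$, counting the two rates and the two signs.

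Let $\omega'$ consist of all the rings other than this pair, in their positions at that moment. The words just before and just after the jump differ from $W(\omega')$ only in letters with sites in $N(u)\cup N(v)\subseteq B(u,2)$. If $j>\rho$, Lemma~\ref{lem:sand} bounds the size of the jump by $O_u(\omega')$. The expected sum of the jumps due to the edge $uv$ is then at most $8(T+2)\,\E O_u$. For any $j$ it is at most $8(T+2)$, because $0\le\R\le1$.

The first two kinds of jump contribute $-\Phi(j)$, and the expected sum of all jumps is zero. Each site $u$ has fewer than $\Delta$ neighbours, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:decay}
For every choice of the moves $a_v$ and every $j>\rho$,
$$
\sum_{u:\,d(u,K)=j}\E O_u\le4M|K|e^{-\gamma j}.
$$
\end{lemma}

\begin{proof}
Each site $w$ lies in $B(u,\rho)$ for at most $\Delta^\rho$ sites $u$. So Lemma~\ref{lem:local} gives
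\begin{equation}\label{eq:shell}
\sum_{u:\,d(u,K)=j}\E O_u\le C\Delta^\rho\big[\Phi(j-\rho-1)-\Phi(j+\rho)\big].
\end{equation}
Since $\Phi$ is nonincreasing, Lemma~\ref{lem:balance} and \eqref{eq:shell} give
$$
\Phi(j+\rho)\le\Phi(j)\le M\big[\Phi(j-\rho-1)-\Phi(j+\rho)\big].
$$
Hence $\Phi(i+2\rho+1)\le\frac{M}{1+M}\Phi(i)$ for every $i\ge0$. Together with $\Phi(0)\le L|K|$, this yields
$$
\Phi(i)\le L|K|e^{-\gamma(i-2\rho)}.
$$
The left side of \eqref{eq:shell} is therefore at most $M|K|e^{-\gamma(j-3\rho-1)}$. Finally, $e^{\gamma(3\rho+1)}\le(1+1/M)^2\le4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

We prove the theorem with
\begin{equation}\label{eq:ab}
\alpha:=(8mM)^{1/2},\qquad\beta:=\gamma/2 .
\end{equation}
Write $r(\mathcal G):=\E\,\mathrm{Var}(\varphi(X_T)\mid\mathcal G)$. Conditional expectations are orthogonal projections. So for $\mathcal G^{\rm in}\subseteq\mathcal G\subseteq\mathcal G^{\rm out}$,
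$$
\E\big|\E[\varphi(X_T)\mid\mathcal G]-\tilde\pi_T(\varphi)\big|^2=r(\mathcal G^{\rm in})-r(\mathcal G)\le r(\mathcal G^{\rm in})-r(\mathcal G^{\rm out}).
$$
It suffices to bound the right side by $8mM|K|e^{-\gamma b}$. For $b\le\rho$ this number exceeds $1$, so we assume $b>\rho$.

Let $\Sigma$ be the set of sites at distance $b$ or $b+1$ from $K$. For $0\le\theta\le1$, define moves $a_v^\theta$ with the original transition kernels and with the following observations. A site in $\overline K$ emits its original observation, and the original observation of any other site is discarded. In addition, a site in $\Sigma$ announces its new state with probability $\theta$ and emits a blank symbol otherwise, independently at each update. Let $W^\theta$ and $O_u^\theta$ be the word and the oscillation for these moves.

Since $X_0$ is independent of $\omega$, we have $\E\R(W^0)=r(\mathcal G^{\rm in})$. We claim that $\E\R(W^1)=r(\mathcal G^{\rm out})$. When $\theta=1$ the observer knows the paths on $\Sigma$. Given $\omega$ and $X_0$, the updated states and the original observations form a finite directed graphical model. A kernel at a site with $d(v,K)\le b$ involves only states at distance at most $b+1$ from $K$. A kernel at a site with $d(v,K)\ge b+1$ involves only states at distance at least $b$. Hence, in the graph joining any two variables that appear in a common kernel, the states on $\Sigma$ separate the following two groups:
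\begin{itemize}
\item the states at distance less than $b$, and the observations in $\overline K$;
\item the states at distance greater than $b+1$, and the observations outside $\overline K$.
\end{itemize}
Separation in this graph implies conditional independence \cite{ldll}. So the second group adds nothing to $\mathcal G^{\rm in}$ and the paths on $\Sigma$ when estimating $\varphi(X_T)$. This proves the claim.

The observer sees which announcements are made. The risk of a word is therefore an affine function of the announcement probability of each single letter. For a letter $z$ of $W^\theta$ at a site $u\in\Sigma$ and $i\in\{0,1\}$, let $W^{\theta,z,i}$ be the word with this letter replaced by $a_u^i$. Then
$$
-\frac{d}{d\theta}\R(W^\theta)=\sum_z\big[\R(W^{\theta,z,0})-\R(W^{\theta,z,1})\big]\le m\sum_{u\in\Sigma}O_u^\theta .
$$
The inequality uses Lemma~\ref{lem:sand} and the fact that each site has at most $m$ letters. Lemma~\ref{lem:decay} holds for every choice of moves with the same constants, so it applies for each $\theta$. Integrating over $\theta$ and taking expectations,
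$$
r(\mathcal G^{\rm in})-r(\mathcal G^{\rm out})\le m\int_0^1\sum_{u\in\Sigma}\E O_u^\theta\,d\theta\le8mM|K|e^{-\gamma b}.
$$
This completes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:var} and Corollary~\ref{cor:time}}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Condition on $\omega$, $X_0$ and the observations. We use three elementary facts from \cite[Section~1.1]{rvh} about the distance $\tn{\cdot}_V$, with the expectation taken over the sampling only. Prediction does not increase it. Sampling moves a measure by at most $N^{-1/2}$. Correction by a likelihood with values in $[\kappa,\kappa^{-1}]$ multiplies it by at most $2\kappa^{-2}$.

Let $e_i$ be the distance between the recursions with and without sampling after $i$ corrections. Then $e_0=0$ and $e_i\le2\kappa^{-2}(e_{i-1}+N^{-1/2})$. Hence
$$
e_k\le k(2\kappa^{-2})^kN^{-1/2}\le(4\kappa^{-2})^kN^{-1/2}.
$$
The result follows because $k\le m|\overline K|$.
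\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $\mathcal H$ be generated by $\omega$, the signal up to time $t-T$, and all the observations up to time $t$. The $\sigma$-field defining $\pi_t$, with or without $X_0$, lies between the one defining $\bar\pi_t$ and $\mathcal H$. Therefore
$$
\E|\pi_t(\varphi)-\bar\pi_t(\varphi)|^2\le\E\big|\E[\varphi(X_t)\mid\mathcal H]-\bar\pi_t(\varphi)\big|^2 .
$$
Given $\omega$, the state $X_{t-T}$ has law $\mu$, and the schedule is stationary. By the Markov property, the right side equals $\E|\pi_T(\varphi)-\bar\pi_T(\varphi)|^2$, with $\pi_T$ conditioned on $X_0$. Now insert $\tilde\pi_T$ and apply Theorem~\ref{thm:bias}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) We use the familiar gap between local and global decoding of sparse parity checks; see \cite{eam} for a related static example. Take a finite bipartite graph of girth greater than $2b+4$, with \emph{bit} sites of degree $400$ and \emph{check} sites of degree $3$. Such graphs exist \cite{furedi}. States lie in $\mathbb Z_2$ and $\mu$ is uniform.

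A bit site draws a fresh uniform value and emits an independent fair coin. A check site adds to its value the values of its three neighbours and a Bernoulli$(1/4)$ variable. It emits its new value plus another Bernoulli$(1/4)$ variable. Each update preserves $\mu$. The initial state shifts the checks by known constants, so we may take $X_0=0$.

Let $\sigma$ be the vector of bit values at time $1$. For a check $c$, let $S_c\in\{\pm1\}$ be the sign of the parity of its three bits in $\sigma$. Let $U_c$ and $Z_c$ be its state and observation at time $2$, written as signs. Then
$$
U_c=S_c\xi_c,\qquad Z_c=U_c\zeta_c,\qquad\E\xi_c=\tfrac14,\qquad\E\zeta_c=\tfrac12,
$$
where the signs $\xi_c,\zeta_c$ are independent of each other and of $\sigma$.

In any nonempty set of checks within distance $b$ of $c$, a check farthest from $c$ has a bit that belongs to no other check of the set. The parities of these checks are thus independent and uniform. Their time-$2$ states are consequently independent, uniform, and independent of the time-$1$ observations. Hence the local estimate of $U_c$ is $Z_c/2$.

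Write $Z_{-c}$ for the time-$2$ observations of the other checks, and let $A_c:=\E[S_c\mid Z_{-c}]$. The $Z_c$ are conditionally independent given $\sigma$. So, for any ordering of the checks, the mutual informations satisfy
$$
\sum_cI(Z_c;\sigma\mid Z_{-c})\le\sum_cI(Z_c;\sigma\mid Z_{<c})\le H(\sigma).
$$
There are $3/400$ bits per check, so some $c$ has $I(Z_c;\sigma\mid Z_{-c})\le\frac{3}{400}\log2$. By Pinsker's inequality, this information is at least
$$
\tfrac12\,\E\big(S_c/8-A_c/8\big)^2=(1-\E A_c^2)/128 .
$$
It follows that $\E A_c^2\ge1/3$. Moreover,
$$
\E\big[(U_c-Z_c/2)A_c\big]=\big(\tfrac14-\tfrac1{16}\big)\E[S_cA_c]=\tfrac3{16}\E A_c^2 .
$$
On the left, $U_c$ may be replaced by its conditional expectation given all the observations. By the Cauchy--Schwarz inequality, the bias at $c$ is at least $\frac3{16}(\E A_c^2)^{1/2}>1/10$.

\medskip
(b) Take the path $0,1,\dots,\ell$ with $\ell=b+1$, states in $\mathbb Z_2$ and $\mu$ uniform. Site $0$ draws a fresh uniform bit and reports it exactly. Every other site $i$ adds $x^{i-1}$ to its value and reports nothing. The full filter knows the state exactly. The local filter at $\ell$ sees no informative observation.

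Consider the sequence of updates $0,\dots,\ell$, then $0,\dots,\ell-1$, and so on down to $0$. From any state it produces a uniform state, because the outcome is a triangular bijective function of the $\ell+1$ fresh bits. Later updates preserve uniformity. This sequence occurs as a run of consecutive updates in $(0,T]$ with probability tending to one. So the bias at $\ell$ tends to $1$.

\medskip
(c) On the same path, let $\mu$ give mass $1/2$ to each of the two constant configurations. Let updates leave the state unchanged, and let only site $0$ report its value. Without $X_0$, the local filter at $\ell$ is uniform. The full filter is exact as soon as site $0$ has been updated. The squared bias is the probability that this happens by time $T$, which does not depend on $b$.\qed

\section{Concluding Remarks}

For an asynchronous field with a dead time, started from a known state drawn from equilibrium, enlargement reduces the bias exponentially at every site on any finite horizon. This holds on every graph of bounded degree and for all local dynamics and sensors satisfying Assumption~\ref{ass}. The decay comes from the three properties in Lemma~\ref{lem:word} and the shift invariance of the clocks.

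We leave three questions open. The first is the case $\delta=0$ of plain Poisson clocks. There chains have unbounded length, and the proof of Lemma~\ref{lem:local} does not apply. The second is the true dependence of $\beta$ on $T$, which we expect to be far milder than our bound. The third is whether enlarged blocks that exchange information with their neighbours can keep a small bias for all time, with bounded memory per site, in models where the forgetting hypothesis of Section~4.2 fails.

\end{document}
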